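# The Price of Arbitrary Subsampling in Cooperative Multi-Agent RL

Claude

*Autonomous unpublished manuscript*

## Abstract

A global agent that steers $n$ local agents often hears from only a few of them, and the network decides which few. Existing guarantees for mean-field subsampling assume a fresh, representative sample of $k$ agents at every step and give a gap of $\tilde O(1/\sqrt k)$. We determine the gap for **every** distribution $D$ of the polled set. For a fixed discount factor and fixed numbers of states and actions, the worst-case loss against a fully informed global agent is $\Theta(\omega(D))$, uniformly in $n$ and $D$. Here $\omega(D)$ measures how far the average of $n$ vectors in the unit ball can lie from the span of the polled ones. A memoryless policy that reweights the poll and acts greedily attains this rate, and no history-dependent policy beats it. We also treat polls that are correlated over time, chosen adaptively, or dependent on the agents' states, with bounds that match up to logarithmic factors and an additive $n^{-1/2}$.

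## 1 Introduction

A dispatcher running a fleet of robots, or a server coordinating many clients, must act on reports from a small part of the population. Anand and Karmarkar [1], building on [2, 3], model this with one global agent and $n$ homogeneous local agents. At each step the global agent polls $k$ local agents, chosen uniformly and afresh. Their guarantee is a gap of $\tilde O(1/\sqrt k)$ to the best response of a global agent that sees everyone.

Communication constraints rarely produce uniform samples. Nearby agents are easier to reach, agents are reached in clusters, and links fail together. The last open problem of [1] asks for guarantees in such settings, and suggests comparing the given scheme with the uniform one.

That comparison can lose everything. Polling $k/2$ random pairs from a fixed pairing is far from uniform in total variation, yet it costs only a constant factor. The number of polled agents is no guide either: a patrol that visits $\sqrt n$ agents on a grid has a constant gap. We therefore ask: *what property of a sampling scheme determines how well the population can be controlled?*

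**Contributions.** Give each local agent a vector $v_i$ of norm at most one. Let $\sigma_\Delta$ be the distance from their average to the span of the polled vectors, and put
$$\omega(D)=\sup_{v_1,\dots,v_n}\ \sup_{\lambda>0}\ \lambda\Pr_{\Delta\sim D}[\sigma_\Delta\ge\lambda].$$

- The price of polling from $D$ is $\Theta(\omega(D))$, with no assumption on $D$ (Theorem 4.4). Thus $\omega(D)^{-2}$ is the effective number of observed agents.
- One family of weights, computed by convex programs from $D$ alone, attains this rate in every system. It yields approximate Nash equilibria with the same error (Corollary 4.5).
- Arbitrary correlation between successive polls costs at most a logarithm and one factor of the horizon (Theorem 4.2).
- We evaluate $\omega$ for unequal-probability and cluster sampling, the two cases named in [1], and for patrols (Proposition 4.6).
- We extend the characterization to adaptive and state-dependent polling (Theorems 4.8 and 4.9).

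**Geometric framework.** The distance $\sigma_\Delta$ is the posterior standard deviation of the mean of a Gaussian population. The main difficulty is that our agents have finitely many states, and that control loss does not behave like an estimation risk. It can be smaller than the optimal mean absolute error by an unbounded factor (Remark 4.7). Both bounds must therefore control the probability of an error at each scale.

### 1.1 Related Work

**Mean-field subsampling.** The papers [1, 2, 3] sample uniformly. Graphon subsampling [4] draws neighbors independently in proportion to their interaction weights, so the sample is again representative by construction. Major-minor mean-field control [5] allows richer dynamics but observes the whole mean field.

**Estimation under a sampling design.** Reweighting goes back to Horvitz and Thompson [6]. Minimax results are known for simple random sampling [7] and for unbiased estimators [8]. The closest work is by Chen, Valiant and Valiant [9]; see also Brown-Cohen [10]. For any design, they maximize $\mathbb E\sigma_\Delta^2$ and obtain weights whose squared error is within $\pi/2$ of the best linear estimator. Our weights modify their program. Our loss is different, and our lower bound covers all policies. Minimax regret for a binary decision under random sampling is studied in [11, 12].

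**Techniques.** We use Krivine's rounding [13, 14] and the construction of estimators from tests by binary search [15]. The peeling in Algorithm 1 and the extremal argument in Lemma D.3 are inspired by Maurey's change-of-density and extrapolation methods [16]. Appendix F builds on the principle that adaptivity does not help against Gaussian priors [17].

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $(y)_+=\max\{y,0\}$. A bar denotes an average over $[n]$, and $\mathrm{TV}$ is total variation distance. The letters $c,C$ denote positive absolute constants.

The dynamics are those of [1]. The joint state is $s=(s_g,s_1,\dots,s_n)\in\mathcal S_g\times\mathcal S_l^n$. Given actions $a_g\in\mathcal A_g$ and $a_i\in\mathcal A_l$, the team earns
$$r_g(s_g,a_g)+\frac1n\sum_{i}r_l(s_i,s_g,a_i).$$
The agents then move independently, with $s_g'\sim P_g(\cdot|s_g,a_g)$ and $s_i'\sim P_l(\cdot|s_i,s_g,a_i)$. Rewards are discounted by $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. The mean field is $F_s=\frac1n\sum_i\delta_{s_i}\in\mathbb R^{\mathcal S_l}$.

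**Assumption 2.1.** All spaces are finite, with $d:=|\mathcal S_l|\ge2$ and $|\mathcal A_g|\ge2$. The rewards are known and nonnegative, and $\max r_g+\max r_l\le1$.

**Information constraints and policy classes.** The local agents share a policy $\pi_\ell(\cdot|s_i,s_g)$, and $\Pi_\ell$ is the set of such policies. Given $s_g$, they therefore move independently according to a common stochastic matrix $M_{s_g}$.

A *design* $D$ is a known distribution on subsets of $[n]$, other than the point mass at $[n]$. At time $t$ the global agent sees $s_g(t)$, a set $\Delta_t\sim D$, and the labelled states $(s_i(t))_{i\in\Delta_t}$. The sequence $(\Delta_t)$ is independent of the initial state and of the noise driving actions and transitions. It is i.i.d. unless we say otherwise. A *polling policy* is any randomized rule that chooses $a_g(t)$ from everything seen so far.

**Solution concepts.** A *system* consists of kernels, rewards, a local policy and an initial law $\rho$. Let $V^*$ and $Q^*$ be the optimal value functions of a global agent that observes all of $s$. They depend on $s$ only through $(s_g,F_s)$.

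**Definition 2.2 (Price).** The *gap* of a polling policy $\pi_g$ is $\mathbb E_{s\sim\rho}[V^*(s)-V^{\pi_g}(s)]$. For fixed $\gamma$, $d$ and $|\mathcal A_g|$, $\mathrm{Price}(D)$ is the supremum over systems of the infimum of the gap over polling policies.

**Definition 2.3 (Approximate Nash equilibrium).** A pair $(\pi_g,\pi_\ell)$ is an $\eta$-approximate Nash equilibrium if none of the following raises the expected return from $\rho$ by more than $\eta$:

- changing the global policy, even to one that observes all agents;
- changing the shared local policy within $\Pi_\ell$;
- changing one local agent's policy within $\Pi_\ell$.

**Definition 2.4 (Width).** Let $u=(1/n,\dots,1/n)$ and $\mathcal C=\{\Sigma\succeq0:\Sigma_{ii}\le1\text{ for all }i\}$. For $\Sigma\succeq0$, set
$$\sigma_\Delta^2(\Sigma)=\min_{w:\ \mathrm{supp}(w)\subseteq\Delta}(u-w)^\top\Sigma(u-w).\tag{1}$$
The *width* of $D$ is $\omega(D)=\sup_{\Sigma\in\mathcal C,\ \lambda>0}\lambda\Pr[\sigma_\Delta(\Sigma)\ge\lambda]\in(0,1]$.

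If $\Sigma$ is the Gram matrix of $v_1,\dots,v_n$, then $\sigma_\Delta(\Sigma)$ is the distance from $\bar v$ to $\mathrm{span}\{v_i:i\in\Delta\}$, as in the introduction. When this distance is positive, the *residual direction* $z_\Delta$ is the normalized component of $\bar v$ orthogonal to that span. It satisfies $\langle z_\Delta,\bar v\rangle=\sigma_\Delta$.

**Motivating examples.**

**Example 2.5 (Clusters and unequal probabilities).** The agents are partitioned into clusters, possibly singletons, and cluster $j$ holds a fraction $m_j$ of them. It is polled as a whole with probability $p_j\in(0,1/2]$. These events are pairwise nonpositively correlated. This covers uniform sampling and independent polling at rates that decay with distance from a base station.

**Example 2.6 (Patrols).** The agents occupy the sites of a $\sqrt n\times\sqrt n$ grid. A poll is the set visited by a walk through at most $k$ sites.

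## 3 Algorithmic Approach: Reweighted MARL

### 3.1 Overview of Approach

**Offline learning.** We compute a weight vector $w(\Delta)$ for each possible poll. Minimizing the mean squared error would let a few poor polls dictate the weights of all the others. Instead we optimize a scale-free objective, fix the weights of the better half of the polls, and repeat on the rest. Separately, as in [1], we solve a surrogate system with $K\le n$ local agents.

**Online execution.** The global agent forms a weighted histogram of the replies and acts greedily in the surrogate.

### 3.2 Algorithm Description

> **Algorithm 1 (`W-LEARN`).** Set $w([n])=u$, and let $E_0$ contain the other sets in the support of $D$. For $j=0,1,\dots$, while $E_j\ne\emptyset$:
>
> 1. Choose $\Sigma_j\in\mathcal C$ to maximize $\mathbb E[\mathbf 1\{\Delta\in E_j\}\ln\sigma_\Delta^2(\Sigma+I)]$.
> 2. Let $p_j=D(E_j)$, and let $\tau_j$ be a median of $\sigma_\Delta(\Sigma_j+I)$ given $\Delta\in E_j$.
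> 3. For each $\Delta\in E_j$ with $\sigma_\Delta(\Sigma_j+I)\le\tau_j$, let $w(\Delta)$ be the minimizer in (1) at $\Sigma_j+I$. The remaining sets form $E_{j+1}$.
>
> Return $w$ and $\hat\omega=\max_jp_j\tau_j$.

Step 1 is a concave maximization, because $\sigma^2_\Delta$ is a minimum of linear functions. Since $p_{j+1}\le p_j/2$, the algorithm terminates. The weights may be negative.

Let $\mu_K(\mathcal S_l)$ be the set of histograms of $K$ agents. For $f\in\mathbb R^{\mathcal S_l}$, let $[f]_K$ be an $\ell_1$-nearest point of this set.

> **Algorithm 2 (Surrogate planning).** Given $\pi_\ell$, $K$ and estimated kernels $\hat P_g,\hat P_l$, compute the global agent's optimal $Q$-function $\hat Q:\mathcal S_g\times\mu_K(\mathcal S_l)\times\mathcal A_g\to\mathbb R$ in the estimated $K$-agent system.

> **Algorithm 3 (Online execution).** On observing $s_g$ and the poll $\Delta$, form $\hat F=\sum_{i\in\Delta}w_i(\Delta)\delta_{s_i}$. Play an action that maximizes $\hat Q(s_g,[\hat F]_K,\cdot)$.

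We call this policy $\hat\pi_g$. It is deterministic and memoryless, and it does not use $\rho$.

## 4 Theoretical Guarantees and Analysis

Write $\omega=\omega(D)$ and $e=e(\Delta)=u-w(\Delta)$.

**Lemma 4.1 (The weights work at every scale).** We have $\omega/4\le\hat\omega\le3\omega$. For all $\Sigma\in\mathcal C$ and $\lambda>0$,
$$\mathbb E\min\{1,\ e^\top\Sigma e/\lambda^2\}\le12\,\omega/\lambda .$$

We prove Lemma 4.1 in Appendix B.

### 4.1 Guarantees for the Global Agent

Let $\kappa=\sqrt{d/K}$ if $K<n$, and $\kappa=0$ if $K=n$. Suppose each row of $\hat P_g$ and $\hat P_l$ is within total variation $\epsilon_0$ of the true row. Put $\beta=2H^2(\epsilon_0+\kappa)$.

**Theorem 4.2 (Upper bound).** Fix any $\pi_\ell$ and any initial state $s$.

(a) If the polls are i.i.d., then
$$V^*(s)-V^{\hat\pi_g}(s)\le48H^2\sqrt d\,\min\{|\mathcal A_g|,\ 1+\ln(1/\omega)\}\,\omega+4H\beta .$$

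(b) If the polls have any joint law in which each $\Delta_t$ has law $D$, then
$$V^*(s)-V^{\hat\pi_g}(s)\le24H^3\sqrt d\,\big(1+\ln(1/\omega)\big)\,\omega+4H\beta .$$

Part (b) covers stationary bursty channels, and a panel that is drawn once and reused forever. In those cases the policy's own actions make the population depend on the poll. We prove both parts in Appendix C.

### 4.2 The Matching Lower Bound

**Theorem 4.3 (Lower bound).** For every design there is a system, with three global states and one local action, in which every polling policy has gap at least $2^{-23}\gamma H\omega$. This holds for any joint law of the polls with $\Delta_0\sim D$.

The proof is in Appendix D. Combining it with Theorem 4.2(a) for the true kernels and $K=n$ gives the main result.

**Theorem 4.4 (The price of a design).** For every $n$ and every design $D$,
$$\frac{2^{-23}\gamma}{1-\gamma}\,\omega(D)\ \le\ \mathrm{Price}(D)\ \le\ \frac{48\sqrt{|\mathcal S_l|}\,|\mathcal A_g|}{(1-\gamma)^2}\,\omega(D).$$

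**Corollary 4.5 (Learning an equilibrium).** Fix $\epsilon,\delta\in(0,1)$, and suppose $\rho$ is known. With
$$\tilde O\big(|\mathcal S_g|(|\mathcal A_g|+d|\mathcal A_l|)(|\mathcal S_g|+d)H^6/\epsilon^2\big)$$
single-agent simulator calls, one can find, with probability $1-\delta$, an $\eta$-approximate Nash equilibrium for
$$\eta=48H^2\sqrt d\,|\mathcal A_g|\,\omega+\epsilon+H/n.$$

By Theorem 4.3, some systems have no such equilibrium with $\eta<2^{-23}\gamma H\omega$.

**Proposition 4.6 (Explicit widths).**

(a) In Example 2.5, $h^*/82\le\omega\le\sqrt3\,h^*$, where
$$h^*=\max\Big\{\sum_jm_jh_j:\ 0\le h_j\le1,\ \sum_jp_jh_j^2\le1\Big\}.$$

(b) In Example 2.6 with $\sqrt n\le k\le n/32$, the best patrol design has width $\Theta(\sqrt n/k)$.

For uniform sampling, $h^*=k^{-1/2}$. For $k'$ clusters drawn uniformly from clusters of equal size, $h^*=(k')^{-1/2}$, whatever that size is. For singletons, $h^*=\frac1n(\sum_i1/p_i)^{1/2}$ whenever $\max_ip_i^{-2}\le\sum_i1/p_i$. A patrol through $k$ sites is worth only about $k^2/n$ uniform samples.

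**Remark 4.7 (Control can be cheaper than estimation).** Let $n\ge2\cdot4^J$. For $j=0,\dots,J$, poll a uniform set of size $4^j$ with probability proportional to $2^j$. Then $\omega=O(2^{-J})$. Yet every estimator of the mean of a $\pm1$ population has worst-case mean absolute error $\Omega(J2^{-J})$ and root mean squared error $\Omega(2^{-J/2})$.

Proposition 4.6 and Remark 4.7 are proved in Appendix E.

### 4.3 Adaptive and State-Dependent Polling

Let $\mathfrak D$ be a nonempty compact convex set of designs, such as all patrols of a given length. An *adaptive poll* queries agents one at a time. It uses earlier replies and randomness to choose whom to query and when to stop. It is *feasible* if, for every fixed population, the law of the queried set lies in $\mathfrak D$.

**Theorem 4.8 (Adaptive polling).** Let $\omega_*=\inf_{D\in\mathfrak D}\omega(D)$. There is a system in which every policy that uses feasible adaptive polls has gap at least
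$$\frac{\gamma H}{2}\Big(\frac{c\,\omega_*}{\ln^2(2/\omega_*)}-\frac1{\sqrt n}\Big).$$

Up to these losses, the best fixed design in $\mathfrak D$ is therefore optimal.

When agents move, whether they can be heard depends on their states. A *window* is a random set $\Gamma\subseteq[n]\times\mathcal S_l$, drawn afresh at each step from a known law. The global agent sees $\Gamma$, and hears agent $i$'s state exactly when $(i,s_i)\in\Gamma$. For instance, it may page each robot at a random range and hear only the robots within range. Define
$$\omega_{\rm win}=\sup_{z,\,v,\,\lambda}\ \lambda\Pr\Big[\mathrm{dist}\Big(\tfrac1n\textstyle\sum_iv_{i,z},\ \mathrm{span}\{v_{i,z'}:(i,z')\in\Gamma\}\Big)\ge\lambda\Big].$$
The supremum is over $z\in\mathcal S_l$, $\lambda>0$, and vectors of norm at most one with $\sum_{z'}v_{i,z'}=0$ for each $i$.

**Theorem 4.9 (State-dependent polling).** For every law of the window,
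$$\frac{\gamma H}{2}\max\Big\{\frac{c\,\omega_{\rm win}}{d\ln(nd)}-\frac1{\sqrt n},\ \frac{c\,\omega_{\rm win}^2}{d^2}\Big\}\le\mathrm{Price}\le48H^2d^2|\mathcal A_g|\,\omega_{\rm win}.$$

In particular, the price tends to zero if and only if $\omega_{\rm win}$ does, however fast $n$ grows. Both theorems are proved in Appendix F.

## 5 Conclusion

The rate $1/\sqrt k$ is the value of a geometric quantity at the uniform design. That quantity determines the cost of every design, and reweighting the poll is enough to attain it. Choosing a communication pattern for these systems therefore reduces to minimizing $\omega(D)$, which does not involve the dynamics or the rewards.

---

**Outline of the Appendices.**

- Appendix A states three standard facts.
- Appendices B and C prove the upper bounds.
- Appendix D proves the lower bound.
- Appendix E computes the examples.
- Appendix F treats adaptive and state-dependent polling.
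- Appendix G lists what remains open.

## A Mathematical Background

**Minimax theorem [18].** Let $X,Y$ be compact convex subsets of Euclidean spaces. If $f(x,y)$ is convex and lower semicontinuous in $x$, and concave and upper semicontinuous in $y$, then $\min_x\max_yf=\max_y\min_xf$.

**Grothendieck's identity [14].** For unit vectors $y,y'$ and a standard Gaussian vector $g$,
$$\mathbb E[\mathrm{sgn}\langle g,y\rangle\,\mathrm{sgn}\langle g,y'\rangle]=\tfrac2\pi\arcsin\langle y,y'\rangle.$$

**Performance difference [19].** Let $G(s,a)=V^*(s)-Q^*(s,a)\in[0,H]$. Every polling policy satisfies
$$V^*(s)-V^{\pi_g}(s)=\sum_{t\ge0}\gamma^t\,\mathbb E\,G(s(t),a_g(t)).\tag{2}$$
Indeed, the expected reward at time $t$ is $\mathbb E[Q^*(s(t),a_g(t))-\gamma V^*(s(t+1))]$, and the sum telescopes. This argument allows correlated polls.

## B Analysis of `W-LEARN`

*Proof of Lemma 4.1.* The matrix $(\Sigma_j+I)/2$ lies in $\mathcal C$. Its value of $\sigma_\Delta$ is at least $\tau_j/\sqrt2$ with probability at least $p_j/2$. Hence $p_j\tau_j\le2\sqrt2\,\omega$, and $\hat\omega\le3\omega$.

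For $\Delta\in E_j$, let $e_j=u-w$, where $w$ is the minimizer in (1) at $\Sigma_j+I$. This matrix is positive definite, so the minimizer is unique and depends smoothly on the matrix. The derivative of $\sigma_\Delta^2$ in a direction $B$ is therefore $e_j^\top Be_j$. Also $\sigma_\Delta^2>0$, because $\Delta\ne[n]$.

Optimality of $\Sigma_j$ in the direction $\Sigma-\Sigma_j$ gives, for each $\Sigma\in\mathcal C$,
$$\mathbb E\Big[\mathbf 1_{E_j}\frac{e_j^\top\Sigma e_j}{\sigma_\Delta^2(\Sigma_j+I)}\Big]\le\mathbb E\Big[\mathbf 1_{E_j}\frac{e_j^\top\Sigma_je_j}{\sigma_\Delta^2(\Sigma_j+I)}\Big]\le p_j .$$
On $E_j\setminus E_{j+1}$ we have $e=e_j$, and the denominator is at most $\tau_j^2$. Thus
$$\mathbb E[\mathbf 1_{E_j\setminus E_{j+1}}e^\top\Sigma e]\le p_j\tau_j^2\le\hat\omega^2/p_j .$$
Put $y=\hat\omega/\lambda$. Since $e([n])=0$,
$$\mathbb E\min\{1,e^\top\Sigma e/\lambda^2\}\le\sum_j\min\{p_j,\ y^2/p_j\}\le4y .$$
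For the last step, recall that $p_{j+1}\le p_j/2$. The terms with $p_j\le y$ sum to at most $2y$, and so do the others. This proves the displayed claim of the lemma.

Finally, $\sigma_\Delta^2(\Sigma)\le e^\top\Sigma e$. Hence $\Pr[\sigma_\Delta(\Sigma)\ge\lambda]\le4\hat\omega/\lambda$, and $\omega\le4\hat\omega$. ∎

**Remark B.1.** The proof applies to any finite index set, any target vector $u$, and any random subspace of allowed weights that takes finitely many values. When the subspace contains $u$, take $w=u$.

## C Optimality of the Global Agent Policy

### C.1 Comparing the surrogate with the true system

The next statement is a simulation lemma in the style of [20].

**Lemma C.1.** For all $s$, $a$ and $f\in\mathbb R^{\mathcal S_l}$,
$$|Q^*(s,a)-\hat Q(s_g,[f]_K,a)|\le H\|F_s-f\|_1+\beta .$$

*Proof.* Fix $s_g$ and histograms $\mu\in\mu_n(\mathcal S_l)$ and $\nu\in\mu_K(\mathcal S_l)$. Let $\mu',\nu'$ be their successors in the true and surrogate systems, whose local matrices are $M$ and $\hat M$. We first find a coupling with
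$$\mathbb E\,\mathrm{TV}(\mu',\nu')\le\mathrm{TV}(\mu,\nu)+\epsilon_0+\kappa .$$

If $K=n$, pair the agents so that only a fraction $\mathrm{TV}(\mu,\nu)$ of the pairs disagree. Then couple each agreeing pair maximally.

If $K<n$, independence of the agents gives $\mathbb E\|\mu'-\mu M\|_2^2\le1/n$. Hence $\mathbb E\,\mathrm{TV}(\mu',\mu M)\le\kappa/2$, and likewise for $\nu'$. Any coupling then works, because $\mathrm{TV}(\mu M,\nu\hat M)\le\mathrm{TV}(\mu,\nu)+\epsilon_0$.

Let $b$ be the maximum of $|Q^*(s_g,\mu,a)-\hat Q(s_g,\nu,a)|-H\,\mathrm{TV}(\mu,\nu)$ over all arguments. The stage rewards differ by at most $\mathrm{TV}(\mu,\nu)$. Replacing $\hat P_g$ by $P_g$ changes an expected next value by at most $H\epsilon_0$. The Bellman equations give
$$|Q^*-\hat Q|\le\mathrm{TV}(\mu,\nu)+\gamma\big[H\epsilon_0+H(\mathrm{TV}(\mu,\nu)+\epsilon_0+\kappa)+b\big].$$
Since $1+\gamma H=H$, we get $b\le\gamma b+H(2\epsilon_0+\kappa)$. So $b\le H^2(2\epsilon_0+\kappa)$.

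Some point of $\mu_K(\mathcal S_l)$ lies within $\ell_1$-distance $\kappa$ of $F_s$. This is trivial for $K=n$, and otherwise it holds on average for the histogram of $K$ independent draws from $F_s$. Therefore $\mathrm{TV}(F_s,[f]_K)\le\|F_s-f\|_1+\kappa/2$, and the lemma follows. ∎

An additive term is needed when $K<n$, although none appears in the corresponding Lipschitz bound of [1]. Suppose the agents start in one state and move to independent random signs, and the global agent is paid for the fraction it matches. The value then exceeds its large-population limit by $\Theta(K^{-1/2})$. We use no lemma from [1].

### C.2 The error of the weighted histogram

Let $Z_T=F_{s(T)}-\hat F=\sum_ie_i(\Delta_T)\,\delta_{s_i(T)}$ be the error at time $T$.

**Lemma C.2.** For i.i.d. polls,
$$\Pr[\|Z_T\|_1\ge\lambda\mid s(T)]\le12\sqrt d\,\omega/\lambda.$$
For arbitrarily correlated polls,
$$\Pr[\|Z_T\|_1\ge\lambda]\le12\sqrt d\,(T+1)\,\omega/\lambda.$$

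*Proof.* Let $\Sigma^s\in\mathcal C$ be the Gram matrix of $\delta_{s_1},\dots,\delta_{s_n}$. Then $\|Z_T\|_1^2\le d\,e^\top\Sigma^{s(T)}e$. For i.i.d. polls, $\Delta_T$ is independent of $s(T)$, so Lemma 4.1 gives the first claim.

For the second claim, condition on $s(0)$ and on the whole sequence of polled sets. This fixes $e=e(\Delta_T)$. Treating the $\delta_z$ as row vectors, write
$$\delta_{s_i(t+1)}=\delta_{s_i(t)}M_{s_g(t)}+\xi_i(t+1).$$
Given the past, the $\xi_i(t+1)$ are independent and centered, with $\mathbb E\|\xi_i(t+1)\|_2^2\le1$.

All agents share the matrix $M_{s_g(t)}$. So $Y_t=\sum_ie_i\delta_{s_i(t)}$ satisfies
$$Y_{t+1}=Y_tM_{s_g(t)}+\sum_ie_i\xi_i(t+1).$$
A stochastic matrix does not increase the $\ell_1$ norm, however it was chosen. Since $Z_T=Y_T$,
$$\|Z_T\|_1\le\|Y_0\|_1+\sum_{t=1}^T\Big\|\sum_ie_i\xi_i(t)\Big\|_1 .$$
By Cauchy–Schwarz, the conditional expectation of $\|Z_T\|_1^2$ is at most
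$$d(T+1)\big(e^\top\Sigma^{s(0)}e+T\|e\|_2^2\big)=d(T+1)^2\,e^\top\Sigma e,\qquad\Sigma=\frac{\Sigma^{s(0)}+TI}{T+1}\in\mathcal C .$$
The conditional probability that $\|Z_T\|_1\ge\lambda$ is thus at most $\min\{1,d(T+1)^2e^\top\Sigma e/\lambda^2\}$. The matrix $\Sigma$ is independent of $\Delta_T$, so Lemma 4.1 applies. ∎

### C.3 Bounding the gap

*Proof of Theorem 4.2.* Let $G_T=G(s(T),a_g(T))$. Since the action is greedy, Lemma C.1 gives $G_T\le2H\|Z_T\|_1+2\beta$.

Suppose that $\Pr[\|Z_T\|_1\ge\lambda\mid s(T)]\le A/\lambda$ for all $\lambda$. An action with $G=G(s(T),a)>4\beta$ is chosen only if $\|Z_T\|_1\ge G/(4H)$. This has conditional probability at most $4HA/G$. Summing over actions,
$$\mathbb EG_T\le4\beta+4HA|\mathcal A_g|.\tag{3}$$

Now suppose only that $\Pr[\|Z_T\|_1\ge\lambda]\le A/\lambda$, with $A\ge\omega$. Since $G_T\le H$, we have $G_T\le2\beta+2H\min\{1,\|Z_T\|_1\}$. Hence
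$$\mathbb EG_T\le2\beta+2H\Big(\omega+\int_\omega^1\frac A\lambda\,d\lambda\Big)\le2\beta+2HA\big(1+\ln(1/\omega)\big).\tag{4}$$

For (a), insert (3) or (4) into (2) with $A=12\sqrt d\,\omega$. For (b), insert (4) with $A=12\sqrt d\,(T+1)\omega$, and use $\sum_T\gamma^T(T+1)=H^2$. ∎

*Proof of Corollary 4.5.* Take $\epsilon_0=\epsilon/(24H^3)$ and $K=\min\{n,\lceil d/\epsilon_0^2\rceil\}$, so that $6H\beta\le\epsilon$. The two kernels have $N=|\mathcal S_g|(|\mathcal A_g|+d|\mathcal A_l|)$ rows. Draw $C(|\mathcal S_g|+d+\ln(N/\delta))/\epsilon_0^2$ samples per row. By Hoeffding's inequality and a union bound over rows and subsets of states, all empirical rows are $\epsilon_0$-accurate with probability $1-\delta$. Lemma C.1 then holds for every $\pi_\ell$.

Choose $\hat\pi_\ell$ to maximize $\mathbb E_\rho\max_a\hat Q(s_g,[F_s]_K,a)$, which is continuous on the compact set $\Pi_\ell$. Let $J^*=\max_{\pi_\ell}\mathbb E_\rho V^*$. By Lemma C.1, $\hat\pi_\ell$ attains $J^*$ to within $2\beta$. By Theorem 4.2(a), the pair $(\hat\pi_g,\hat\pi_\ell)$ has return at least $J^*-\eta+H/n$.

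Changing the global policy or the shared local policy gives return at most $J^*$. Suppose instead that agent $i$ deviates alone. A fully informed global agent can reproduce the resulting behavior of everyone else by simulating the deviator and ignoring the real agent $i$. That agent's share of the return is at most $H/n$. So the deviation gives at most $J^*+H/n$. ∎

## D Proof of the Lower Bound

### D.1 From decisions to control

Fix a local state $z$. Put $x_i=1$ if $s_i=z$, and $x_i=-1$ otherwise. A *rule* observes one poll and outputs a possibly random $a\in\{\pm1\}$. Its *regret* at a threshold $\alpha\in[-1,1]$, on a given population, is $\mathbb E(-a(\bar x-\alpha))_+$.

**Lemma D.1.** Suppose every rule has regret at least $R$ at threshold $\alpha$ on some population. Then there is a system in which every polling policy has gap at least $\gamma HR/2$. The same holds for feasible adaptive polls and for windows.

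*Proof.* In each setting, the rules form a compact convex set of mixtures of finitely many deterministic rules, and regret is linear in the mixture. The minimax theorem gives a law on populations under which every rule has expected regret at least $R$.

Draw the local states from this law and freeze them. The global state starts at $0$. The first action $a\in\{\pm1\}$ moves it to the absorbing state $a$, and any further actions duplicate these two. Set $r_g=0$ and $r_l=\frac12+\frac14s_g(x_i-\alpha)\in[0,1]$.

The return is $H/2+\gamma Ha(\bar x-\alpha)/4$. A fully informed agent plays the sign of $\bar x-\alpha$. A polling policy chooses $a$ by a rule, and loses $\gamma H/2$ times that rule's regret. ∎

For the rest of this appendix we use only two local states, so populations are vectors $x\in\{\pm1\}^n$.

### D.2 A hard population

**Lemma D.2.** For each $\Sigma\in\mathcal C$ there is a random $X\in\{\pm1\}^n$ such that, for every set $\Delta$ and every function $f$,
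$$\mathbb E|\bar X-f(X_\Delta)|\ge\sigma_\Delta(\Sigma)/2 .$$

*Proof.* Let $\Sigma$ be the Gram matrix of $v_1,\dots,v_n$. Put $b=\ln(1+\sqrt2)$, so that $\sinh b=1$. Krivine's maps are
$$S(v)=\bigoplus_{j\ge0}(-1)^j\sqrt{\tfrac{b^{2j+1}}{(2j+1)!}}\,v^{\otimes(2j+1)},\qquad T(v)=\bigoplus_{j\ge0}\sqrt{\tfrac{b^{2j+1}}{(2j+1)!}}\,v^{\otimes(2j+1)}.$$
They satisfy $\langle S(v),T(y)\rangle=\sin(b\langle v,y\rangle)$ and $\|S(v)\|^2=\|T(v)\|^2=\sinh(b\|v\|^2)$. Pad each $S(v_i)$ to unit length in a new orthogonal direction.

Consider the sets with $\sigma_\Delta>0$. Let $g$ be a standard Gaussian vector in the span of the finitely many vectors $S(v_i)$ and $T(z_\Delta)$. Define
$$X_i=\mathrm{sgn}\langle g,S(v_i)\rangle,\qquad\varepsilon_\Delta=\mathrm{sgn}\langle g,T(z_\Delta)\rangle.$$
As $b<\pi/2$, Grothendieck's identity gives $\mathbb E[X_i\varepsilon_\Delta]=\frac{2b}\pi\langle v_i,z_\Delta\rangle$.

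For $i\in\Delta$, the vectors $S(v_i)$ and $T(z_\Delta)$ are orthogonal. So $\varepsilon_\Delta$ is a fair sign independent of $X_\Delta$. Therefore
$$\mathbb E|\bar X-f(X_\Delta)|\ge\mathbb E[(\bar X-f(X_\Delta))\varepsilon_\Delta]=\tfrac{2b}\pi\sigma_\Delta\ge\sigma_\Delta/2 .\qquad∎$$

This expected error could come from rare large errors, which would not force a large regret. We exclude that by choosing $\Sigma$ to be nearly extremal for $\omega$.

**Lemma D.3.** There are $\lambda'\in(0,1/8]$ and a random $X\in\{\pm1\}^n$, independent of $\Delta\sim D$, such that every randomized estimator $\hat\theta(\Delta,X_\Delta)$ satisfies
$$\lambda'\Pr[|\hat\theta-\bar X|\ge\lambda']\ge3\cdot2^{-18}\omega .$$

*Proof.* Choose $\Sigma\in\mathcal C$ and $\lambda\le1$ such that $p=\Pr[\sigma_\Delta(\Sigma)\ge\lambda]$ satisfies $\lambda p\ge\omega/2$. Take $X$ from Lemma D.2.

The matrix $\Sigma'=\mathbb EXX^\top$ also lies in $\mathcal C$. By the definition of $\omega$,
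$$\Pr[\sigma_\Delta(\Sigma')\ge8\lambda]\le\omega/(8\lambda)\le p/4.$$
So with probability at least $3p/4$, the poll has both $\sigma_\Delta(\Sigma)\ge\lambda$ and $\sigma_\Delta(\Sigma')<8\lambda$. Fix such a set $\Delta$.

Let $X'$ be a conditionally independent copy of $X$ given $X_\Delta$, and let $W=\bar X-\bar X'$. By Jensen's inequality and Lemma D.2, $\mathbb E|W|\ge\lambda/2$. The conditional mean is at least as accurate as any linear estimator, so
$$\mathbb EW^2=2\,\mathbb E\,\mathrm{Var}(\bar X\mid X_\Delta)\le2\sigma_\Delta^2(\Sigma')\le128\lambda^2 .$$
Cauchy–Schwarz gives $\lambda/2\le\lambda/4+(128\lambda^2\Pr[|W|\ge\lambda/4])^{1/2}$. Hence $\Pr[|W|\ge\lambda/4]\ge2^{-11}$.

On this event, $\hat\theta$ is at distance at least $\lambda/8$ from $\bar X$ or from $\bar X'$. These two events are equally likely, so each has probability at least $2^{-12}$. Taking $\lambda'=\lambda/8$ and averaging over $\Delta$ gives the lower bound
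$$\tfrac\lambda8\cdot\tfrac{3p}4\cdot2^{-12}\ge3\cdot2^{-18}\omega.\qquad∎$$

### D.3 From decisions to estimation

**Lemma D.4.** Suppose that for each $\alpha\in[-1,1]$ some rule $\phi_\alpha$ has regret at most $R$ on all $x\in\{\pm1\}^n$. Then for each $\lambda\in(0,1]$, some estimator that uses one poll satisfies $\Pr[|\hat\theta-\bar x|\ge\lambda]\le48R/\lambda$ for all $x$.

*Proof.* All rules are run on the same poll. Let $h_j=2^{-j}$ and $y_0=0$, and set
$$y_{j+1}=\begin{cases}y_j+h_j/2&\text{if }\phi_{y_j+h_j/4}=+1,\\ y_j-h_j/2&\text{otherwise, if }\phi_{y_j-h_j/4}=-1,\\ y_j&\text{otherwise.}\end{cases}$$
Then $y_j\in h_j\mathbb Z$, and the intervals $[y_j-h_j,y_j+h_j]$ are nested. Output $y_J$ for the first $J$ with $h_J<\lambda$.

Suppose $\bar x$ lies in interval $j$ but not in interval $j+1$. In each of the three cases, one of the two rules has given the wrong sign at a threshold more than $h_j/4$ from $\bar x$. For a fixed such threshold, this has probability at most $4R/h_j$.

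At most three points of $h_j\mathbb Z$ lie within $h_j$ of $\bar x$, so only six thresholds can occur. A union bound shows that $\bar x$ leaves the intervals with probability at most
$$\sum_{j<J}24R/h_j\le48R/h_{J-1}\le48R/\lambda.\qquad∎$$

*Proof of Theorem 4.3.* Let $R(\alpha)$ be the minimax regret at threshold $\alpha$. The estimator in Lemma D.4 with $\lambda=\lambda'$ uses finitely many thresholds. Let $\alpha$ be the one with the largest $R(\alpha)$. Lemmas D.3 and D.4 give $48R(\alpha)\ge3\cdot2^{-18}\omega$, that is,
$$R(\alpha)\ge2^{-22}\omega.\tag{5}$$
Apply Lemma D.1. Only the first poll affects the return in that system. ∎

## E Computing the Width

*Proof of Proposition 4.6(a).* **Lower bound.** Let $h$ attain $h^*$. Take orthonormal vectors $f_0,f_1,\dots$, and give every agent in cluster $j$ the vector $(h_jf_0+f_j)/\sqrt2$. The vector $f_0-\sum_{j\text{ polled}}h_jf_j$ is orthogonal to all polled vectors. Hence
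$$\sigma_\Delta\ge\frac{\sum_{j\text{ not polled}}m_jh_j}{\sqrt2\,\big(1+\sum_{j\text{ polled}}h_j^2\big)^{1/2}}.\tag{6}$$
By Markov's inequality, $\sum_{\text{polled}}h_j^2\le8$ and $\sum_{\text{polled}}m_jh_j\le\frac34h^*$ both hold with probability at least $1-\frac18-\frac23=\frac5{24}$. In that case $\sigma_\Delta\ge h^*/(12\sqrt2)$. So $\omega\ge h^*/82$.

**Upper bound.** If $\sum_jp_j\le1$, then $h^*=1\ge\omega$. Otherwise, choose $y>0$ so that $h_j=\min\{1,ym_j/p_j\}$ satisfies $\sum_jp_jh_j^2=1$. Then $1\le y\sum_jm_jh_j\le yh^*$.

Given vectors $v_i$, let $\bar v_j$ be the average over cluster $j$, and let $\chi_j$ indicate that it is polled. Approximate $\bar v$ by $\sum_j\chi_jb_j$, where $b_j=h_j\bar v_j/y$. Only clusters with $h_j=1$ contribute bias, and the bias has norm at most $\sum_{j:h_j=1}m_j\le h^*$.

The covariances are nonpositive and $\mathrm{Var}(\sum_j\chi_j\|b_j\|)\ge0$. Therefore
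$$\sum_{j\ne j'}|\mathrm{Cov}(\chi_j,\chi_{j'})|\,\|b_j\|\|b_{j'}\|\le\sum_j\mathrm{Var}(\chi_j)\|b_j\|^2.$$
So the variance is at most $2\sum_jp_j\|b_j\|^2\le2/y^2\le2(h^*)^2$. Thus $\mathbb E\sigma_\Delta^2\le3(h^*)^2$. Markov's inequality bounds $\omega$ by $\sup_\Sigma\mathbb E\sigma_\Delta\le\sqrt3\,h^*$. ∎

*Proof of Proposition 4.6(b).* Cut the grid into at most $4n/b^2$ cells of side $b=\lfloor n/(32k)\rfloor$, truncated at the boundary. Give all agents in a cell the same unit vector, with different cells orthogonal.

Any $b$ consecutive sites of a walk meet at most four cells. So the walk meets at most $8k/b$ cells, which hold at most a quarter of the agents. The value $\sigma_\Delta^2$ is the sum of the squared population fractions of the other cells. Cauchy–Schwarz gives $\sigma_\Delta\ge3b/(8\sqrt n)=\Omega(\sqrt n/k)$ for every walk.

Conversely, any $j$ sites lie on a walk of length $O(\sqrt{nj})$: sweep $\lceil\sqrt j\rceil$ horizontal strips and detour to each site. Visit $j=\lfloor ck^2/n\rfloor$ uniformly chosen sites. Their sample mean gives $\mathbb E\sigma_\Delta^2\le1/j$, so $\omega=O(\sqrt n/k)$. If $j=0$, use $\omega\le1$. ∎

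*Proof of Remark 4.7.* Given $j$, the sample mean shows that $\mathbb E\sigma_\Delta^2\le4^{-j}$. Hence
$$\Pr[\sigma_\Delta\ge\lambda]\le\sum_j2^{j-J}\min\{1,4^{-j}/\lambda^2\}\le4\cdot2^{-J}/\lambda.$$
Now use the vectors in (6), with singleton clusters and all $h_i=1$. They give $\sigma_\Delta\ge2^{-j}/4$ whenever $|\Delta|=4^j$. By Lemma D.2, a single random population forces conditional mean absolute error at least $2^{-j}/8$ for every $j$. Averaging over $j$ gives the first error bound, and the term $j=0$ gives the second. ∎

## F Extension to Adaptive and State-Dependent Polling

### F.1 A Gaussian testing lemma

Let $(v_j)$ be finitely many vectors of norm at most one, and let $\bar v\ne0$ be a target vector in their span. Define $\sigma_A$ and $z_A$ from $\bar v$ and $\{v_j:j\in A\}$ as before. Let $\zeta$ be a standard Gaussian vector in $\bar v^\perp$, and let $\mathbb P_\theta$ be the law of
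$$g_j=\langle\zeta+\theta\bar v/\|\bar v\|^2,\ v_j\rangle .$$
If $\bar v$ is an average of some of the $v_j$, then the same average of the $g_j$ equals $\theta$. If $|\theta|\le\|\bar v\|$, then each $g_j$ has mean in $[-1,1]$ and variance at most one.

**Lemma F.1.** A randomized procedure adaptively reads a set $\Delta$ of coordinates of $g$ and outputs $a\in\{\pm1\}$. Suppose $q=\mathbb P_0[\sigma_\Delta\ge\lambda]>0$ for some $\lambda>0$. Then some $\theta$ with $|\theta|\le\|\bar v\|$ satisfies
$$\mathbb E_\theta(-a\theta)_+\ge\frac{\lambda q}{12\sqrt{\ln(6/q)}} .$$

*Proof.* Choose $a_0$ such that the event $B=\{\sigma_\Delta\ge\lambda,\ a=a_0\}$ has $p=\mathbb P_0[B]\ge q/2$.

For a set $A$ with $\sigma_A\ge\lambda$, put $y_A=\bar v/\|\bar v\|^2-z_A/\sigma_A$. Then $y_A\perp\bar v$ and $\|y_A\|^2=\sigma_A^{-2}-\|\bar v\|^{-2}\le\lambda^{-2}$. Moreover, $g_j=\langle\zeta+\theta y_A,v_j\rangle$ for all $j\in A$.

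The event $\{\Delta=A,\ a=a_0\}$ depends only on $g_A$ and the procedure's coins. Apply the Gaussian change of measure for each $A$, sum over $A$, and use Jensen's inequality. With $m=\mathbb E_0[\langle\zeta,y_\Delta\rangle\mid B]$, every real $\theta$ satisfies
$$\mathbb P_\theta[B]=\mathbb E_0\big[\mathbf 1_B\exp(\theta\langle\zeta,y_\Delta\rangle-\theta^2\|y_\Delta\|^2/2)\big]\ge p\exp\big(\theta m-\theta^2/(2\lambda^2)\big).$$
The left side is at most one, so taking $\theta=m\lambda^2$ gives $|m|\le\sqrt{2\ln(1/p)}/\lambda$.

Now take $\theta=-a_0\lambda/\sqrt{2+2\ln(1/p)}$. Then $|\theta|\le\lambda\le\|\bar v\|$ and $\mathbb P_\theta[B]\ge p\exp(-5/4)\ge p/4$. On $B$ we have $(-a\theta)_+=|\theta|$. Substituting $p\ge q/2$ finishes the proof. ∎

### F.2 Adaptive polling

*Proof of Theorem 4.8.* Markov's inequality gives $\omega(D)\le\max_{\Sigma\in\mathcal C}\mathbb E_D\sigma_\Delta(\Sigma)$. This expectation is linear in $D$, and concave and upper semicontinuous in $\Sigma$. By the minimax theorem, a single $\Sigma$ satisfies $\mathbb E_D\sigma_\Delta(\Sigma)\ge\omega_*$ for all $D\in\mathfrak D$. Use its Gram vectors to define $\mathbb P_\theta$.

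Put $\ell=\ln(2/\omega_*)$, and let $L\ge1$ be chosen below. Given $g$, draw independent signs $x_i$ whose means are the values $g_i/L$ clipped to $[-1,1]$. A feasible adaptive rule run on $x$ is a procedure as in Lemma F.1.

Conditioning on $x$ shows that $\mathbb E_0\sigma_\Delta\ge\omega_*$. Hence
$$\int_{\omega_*/2}^1\mathbb P_0[\sigma_\Delta\ge\lambda]\,d\lambda\ge\omega_*/2.$$
So some $\lambda\le1$ has $\lambda\,\mathbb P_0[\sigma_\Delta\ge\lambda]\ge\omega_*/(2\ell)$. Lemma F.1 gives $\theta$ with $\mathbb E_\theta(-a\theta)_+\ge c_1\omega_*\ell^{-3/2}$, where $c_1>0$ is absolute and does not depend on $L$.

Rounding and clipping contribute
$$\mathbb E_\theta|\bar x-\theta/L|\le n^{-1/2}+\tfrac1L\max_i\mathbb E_\theta(|g_i|-L)_+\le n^{-1/2}+\tfrac1L\exp(-(L-1)^2/2).$$
Take $L=C\sqrt\ell$, with $C$ so large that the exponential is at most $\frac12c_1\omega_*\ell^{-3/2}$. Then
$$\mathbb E_\theta(-a\bar x)_+\ge c\,\omega_*/\ell^2-n^{-1/2}.$$
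Every feasible rule therefore has at least this regret at threshold $0$ on some population. Apply Lemma D.1. ∎

### F.3 State-dependent polling

*Proof of Theorem 4.9.* **Upper bound.** Encode the population by the vector $\chi$ with entries $\chi_{i,z}=\mathbf 1\{s_i=z\}$. The global agent knows $\chi_{i,z}$ for $(i,z)\in\Gamma$, and it knows that $\sum_z\chi_{i,z}=1$ for each $i$. Allow all weights in the span of these linear functionals, and take $F_s(z)$ as the target.

The width of this problem is at most $\omega_{\rm win}$. Indeed, given any vectors $v_{i,z'}$, project them orthogonally to all the sums $\sum_{z'}v_{i,z'}$. This makes the sums zero, does not increase norms, and preserves the relevant distance.

Apply Remark B.1 to the matrix $\chi\chi^\top$. It gives an estimate with $\Pr[|\hat F(z)-F_s(z)|\ge\lambda]\le12\omega_{\rm win}/\lambda$. By a union bound over $z$, inequality (3) holds with $A=12d^2\omega_{\rm win}$. Insert it into (2) with $\beta=0$.

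**First lower bound.** We may assume $\omega_{\rm win}\ge n^{-1/2}$, since the bound is otherwise negative. Choose $z$, $v$ and $\lambda$ that attain at least half of $\omega_{\rm win}$. Define $\mathbb P_\theta$ with target $\frac1n\sum_iv_{i,z}$.

Call $g$ *good* if all $|g_{i,z'}|\le L$. For good $g$, put agent $i$ in state $z'$ with probability $(1+g_{i,z'}/L)/d$, independently across agents. These numbers sum to one over $z'$. For other $g$, use any population.

For good $g$, the law of the replies depends only on the coordinates of $g$ in $\Gamma$. So any rule can be simulated on good $g$ by a procedure that reads exactly $\Gamma$. Lemma F.1 gives $\theta$ for which this procedure has
$$\mathbb E_\theta(-a\theta)_+\ge c\,\omega_{\rm win}/\sqrt{\ln(nd)}.$$
The probability that $g$ is not good is at most $2nd\exp(-(L-1)^2/2)$. For $L=C\sqrt{\ln(nd)}$, this is at most half of the last bound. Since $|\theta|\le1$, good $g$ contribute at least the other half.

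Let $\alpha=2/d-1$. Given a good $g$, the variable $\bar x-\alpha$ has mean $2\theta/(Ld)$ and variance at most $1/n$. The rule's expected regret is therefore at least $c\,\omega_{\rm win}/(d\ln(nd))-n^{-1/2}$. Apply Lemma D.1.

**Second lower bound.** For $z\ne z'$, let
$$\Delta^{zz'}=\{i:(i,z)\in\Gamma\text{ or }(i,z')\in\Gamma\}.$$
Let $\omega_2$ be the largest width among the laws of these sets. On populations supported on $\{z,z'\}$, the window reveals exactly the states in $\Delta^{zz'}$. The rest of $\Gamma$ is independent of the population and can be resampled given $\Delta^{zz'}$. By (5) and Lemma D.1, the price is at least $2^{-23}\gamma H\omega_2$.

It remains to show that $\omega_{\rm win}\le d\sqrt{\omega_2}$. Fix $z$ and vectors as in the definition of $\omega_{\rm win}$. For a window with distance $\sigma>0$, let $y$ be the residual direction. Since $\sum_{z'}v_{i,z'}=0$,
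$$\sigma^2\le\frac1n\sum_i\langle v_{i,z},y\rangle^2=-\sum_{z'\ne z}\Big\langle\frac1n\sum_iv_{i,z}\otimes v_{i,z'},\ y\otimes y\Big\rangle .$$
The unit vector $y\otimes y$ is orthogonal to $v_{i,z}\otimes v_{i,z'}$ for every $i\in\Delta^{zz'}$. Let $\Sigma^{z'}\in\mathcal C$ be the Gram matrix of these $n$ tensor products. Then
$$\sigma^2\le\sum_{z'\ne z}\sigma_{\Delta^{zz'}}(\Sigma^{z'}).$$
If $\sigma\ge\lambda$, one of the terms is at least $\lambda^2/d$. A union bound gives
$$\lambda\Pr[\sigma\ge\lambda]\le\min\{\lambda,\ d^2\omega_2/\lambda\}\le d\sqrt{\omega_2}.\qquad∎$$

## G Limitations and Future Work

Theorem 4.4 is tight in the design and uniform in $n$. We do not determine the optimal dependence on $H$, $|\mathcal S_l|$ or $|\mathcal A_g|$, and the absolute constants are not optimized. We do not know whether the extra losses in Theorems 4.2(b), 4.8 and 4.9 are necessary.

The global agent must know the design and the identities of the agents that reply. In Theorem 4.9 it must also see the window.

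The convex programs in `W-LEARN` are solved once per design, but their size grows with $n$ and with the support of $D$. Corollary 4.5 bounds samples only, and we make no efficiency claim for its maximization over $\Pi_\ell$.
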